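# Testing Exchangeability in a Sliding Window

Claude

*Autonomous unpublished manuscript*

## Abstract

On-line tests of exchangeability based on confidence transducers compare each new example with all earlier ones. The resulting p-values are independent, and betting against them gives a martingale. This paper asks how much of this survives when only the last $k$ examples are kept. We show that, for every strangeness measure, the p-values are non-positively correlated and satisfy Hölder's inequality with exponent 6; general results on dependent variables give exponent $k$. We then find the order of the loss in Doob's inequality for power martingales. For large $k$, the probability of ever reaching level $C$ remains at most $1/C$ while $\ln C$ is below a constant multiple of $\sqrt k$. Beyond this scale it is inflated, in the worst case, by a factor whose logarithm has order $\min\{(\ln C)^2/k,\ \ln C\}$. The loss disappears if a random example is discarded instead of the oldest one.

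## 1 Introduction

Vovk, Nouretdinov and Gammerman [16] test exchangeability in two steps. A confidence transducer turns the examples into p-values, and a gambler bets that the p-values will be small. The method rests on their Theorem 1, which extends [14]: under exchangeability the p-values are independent and uniform, whatever strangeness measure is used. Later work, such as [15, 3], rests on the same fact. The transducer in that theorem never forgets an example. In practice one often keeps only a window of recent examples (see, e.g., [10, 1, 8]). Each p-value is then still uniform, but independence is lost. What is a large capital worth in this case?

One can avoid the question by betting on disjoint groups of examples, as in [12]. For overlapping windows and arbitrary strangeness measures, the only bounds we know of are the general ones for dependent variables [9, 7]. They divide the logarithm of the capital by the window length $k$, and so become useless for long windows. The negative results of Bian and Barber [4] on training-conditional validity might suggest that nothing better is true. We will see that $k$ can be replaced by an absolute constant, and that up to a capital of $e^{c\sqrt k}$ there is no loss at all.

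The problem is stated in §2. In §3 we study the joint distribution of the p-values. Our main result, Theorem 3 in §4, gives upper and lower bounds of matching order for the loss in Doob's inequality. In the same section we show that the inequality fails even for the distance to the average. In §5 we describe a way of forgetting that preserves independence. The proofs are in the Appendix.

## 2 Problem

Fix an integer $k\ge2$. We observe examples $z_{2-k},\dots,z_0,z_1,z_2,\dots$ from a measurable space $\mathbf Z$. The first $k-1$ of them only fill the window, and $z_n$ arrives at trial $n\ge1$. The null hypothesis is that their distribution is *exchangeable*, i.e., invariant under finite permutations. A special case is a *power distribution*, under which the examples are independent with a common distribution $P$.

A *strangeness measure* is a measurable map $A:\mathbf Z^k\to\mathbb R^k$ that commutes with permutations of the coordinates. The *window* at trial $n$ is $W_n:=\{n-k+1,\dots,n\}$, and its examples receive the *scores*
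$$(\alpha^n_i)_{i\in W_n}:=A(z_{n-k+1},\dots,z_n).$$
Each score may depend on the whole window, as it does for the Nearest Neighbour measure of [16]. The *window transducer* outputs
$$p_n:=\frac{\#\{i\in W_n:\alpha^n_i>\alpha^n_n\}+\theta_n\,\#\{i\in W_n:\alpha^n_i=\alpha^n_n\}}{k},\tag{1}$$
where the $\theta_n$ are uniform in $[0,1]$ and independent of each other and of the examples.

Fix $\epsilon\in(0,1)$. The power martingale of [16] is the capital process
$$M_n:=\prod_{i=1}^n f(p_i),\qquad f(p):=\epsilon p^{\epsilon-1}.\tag{2}$$
For independent uniform p-values, Doob's (Ville's) inequality bounds the probability that $M$ ever reaches $C$ by $1/C$. With the p-values (1), $M$ need not be a martingale. For $C>1$ put
$$R_k(C):=\sup\,\mathbb P\{\exists n:M_n\ge C\},$$
where the supremum is over all $\mathbf Z$, all strangeness measures and all exchangeable distributions. This is the significance level guaranteed by a capital of $C$. Our goal is to find how it depends on $k$ and $C$.

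## 3 Window Transducers

Neighbouring windows share almost all their examples. When p-values are computed from one shared calibration set, they are positively dependent [2]. In a sliding window the sign is reversed.

**Theorem 1** *Let $\phi:[0,1]\to\mathbb R$ be bounded and measurable, and let $1\le j<k$. For every strangeness measure and every power distribution,*
$$\operatorname{cov}\bigl(\phi(p_n),\phi(p_{n+j})\bigr)=-\frac{j}{k-j}\operatorname{var}\mathbb E\bigl(\phi(p_{n+j})\mid z_i,\ i\le n\bigr).\tag{3}$$
*The p-values are independent under all power distributions if and only if $A$ always gives the same score to all $k$ examples.*

Thus no useful window transducer has independent p-values. The next theorem limits how much the dependence can matter.

**Theorem 2** *For every $k$, every strangeness measure, every exchangeable distribution and all measurable $h_1,\dots,h_N:[0,1]\to[0,\infty)$,*
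$$\mathbb E\prod_{n=1}^N h_n(p_n)\le\prod_{n=1}^N\left(\int_0^1h_n^6\right)^{1/6}.\tag{4}$$

Independence would give (4) with 1 in place of 6. Each example belongs to at most $k$ windows, so Finner's inequality [7] gives it with $k$. The closest inequality we know of with a constant exponent is that of Carlen, Lieb and Loss [5] for the entries of a single random permutation.

Both theorems have consequences for prediction. A conformal predictor retrained on the window at each trial makes an error at significance level $\delta$ when $p_n\le\delta$. Let $\mathrm{Err}_N$ be the number of errors in the first $N$ trials.

**Corollary 1** *For every $k$, every strangeness measure, every exchangeable distribution and $0<\delta<\delta'<1$,*
$$\operatorname{var}\mathrm{Err}_N\le N\delta(1-\delta),\qquad \mathbb P\{\mathrm{Err}_N\ge N\delta'\}\le e^{-N\,\mathrm{kl}(\delta',\delta)/6},$$
*where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli distributions.*

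The first bound follows from (3) and the independence of disjoint windows under power distributions. The second is Chernoff's argument applied to (4) with $h_n(p)=\exp(\lambda\,\mathbb I_{\{p\le\delta\}}/6)$.

## 4 Power Martingales in a Window

**Theorem 3** *For every $\epsilon\in(0,1)$ there are positive constants $c,K,k_0$ with the following property. Let $k\ge k_0$ and $C>1$, and put*
$$L:=\ln C,\qquad\Delta:=\min\{L^2/k,\ L\}.$$
*Then:*

*(a) $R_k(C)\le1/C$ whenever $L\le c\sqrt k$;*

*(b) $c\,e^{c\Delta}/C\le R_k(C)\le K e^{K\Delta}/C$;*

*(c) $R_k(C)\le K(1+L)\,C^{-1/6}$.*

*The lower bound in (b) holds already for finite $\mathbf Z$ and power distributions.*

There are three regimes. Up to $L$ of order $\sqrt k$, the capital can be taken at face value. Between $\sqrt k$ and $k$, the logarithm of the capital overstates the evidence by an amount of order $L^2/k$ in the worst case. Above $k$, a fixed fraction of it can be spurious, but asymptotically no more than five sixths.

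The strangeness measure in our lower bound is artificial. The third regime, however, occurs for the distance to the average, one of the first examples in the tutorial [13].

**Proposition 1** *Let the examples be independent and uniform on the unit circle in the plane. Let the score of an example be its Euclidean distance to the average of the window. For every $\epsilon\in(0,1)$ there is $\gamma<1$ such that, for each sufficiently large $k$,*
$$\mathbb P\{\exists n:M_n\ge C\}\ge C^{-\gamma}\quad\text{for all sufficiently large }C.$$

**Remark** The shortest window behaves differently. Sah, Sawhney and Zhao [11] proved that
$$\int_{[0,1]^{n+1}}\prod_{i=1}^n w(x_{i-1},x_i)\,dx\le2^{-n}$$
whenever $w\ge0$ and $w(x,y)+w(y,x)\le1$. For $k=2$ and Borel $\mathbf Z$ this says that $\mathbb EM_n\le1$. The proof of Proposition 1 shows that for large $k$ the expectation can grow exponentially. In particular, 6 cannot be replaced by 1 in (4).

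**Remark** We have not found the best exponent in (4) or the best constants in Theorem 3. That theorem concerns a fixed $\epsilon$, and we do not claim it for the mixtures considered in [16].

## 5 Forgetting at Random

The loss is caused by the rule that the oldest example leaves first. Consider instead a transducer that stores a list of $k-1$ examples, initially $z_{2-k},\dots,z_0$. At trial $n$ it does the following:

- it appends $z_n$ and computes $p_n$ as in (1), with the list in place of the window;
- it shuffles the list uniformly at random, independently of everything else, and deletes the last entry.

An example now stays in memory for about $k$ trials on average.

**Proposition 2** *For every strangeness measure and every exchangeable distribution, this transducer outputs independent uniform p-values.*

All the randomised martingales of [16] can therefore be run on it with their guarantees unchanged.

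## Appendix

It suffices to prove the upper bounds for power distributions, by the sampling argument of [6]. Under an exchangeable distribution, the first $n$ examples are distributed as a sample without replacement from the first $n'$. Sampling with replacement gives a mixture of power distributions and changes the law by at most $n^2/n'$ in total variation. Letting $n'\to\infty$ transfers any bound on the expectation of a bounded function of finitely many examples. Non-negative functions and infinite horizons follow by monotone convergence. From now on $\mathbb P$ refers to a power distribution.

For $i\in W_n$ and an integrable $h$, let $h[n,i]$ be the mean of $h$ over the interval with end-points $\#\{j\in W_n:\alpha_j^n>\alpha_i^n\}/k$ and $\#\{j\in W_n:\alpha_j^n\ge\alpha_i^n\}/k$. Then
$$\mathbb E\bigl(h(p_n)\mid\text{examples}\bigr)=h[n,n],\qquad\frac1k\sum_{i\in W_n}h[n,i]=\int_0^1h.\tag{5}$$

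For $1\le m\le k$, define the *partial p-value* $p_{n,m}$ by restricting the counts in (1) to the last $m$ indices and dividing by $m$. The scores are still computed from the whole window. Clearly
$$p_n\ge(m/k)\,p_{n,m}.\tag{6}$$

Given an integer $t\ge1-k$, called a *cut*, let $\mathcal G_n$ ($n\ge t$) be the $\sigma$-algebra generated by the $z_i$ with $i\le t$, the multiset of $z_{t+1},\dots,z_n$, and the $z_i$ and $\theta_i$ with $i>n$. These $\sigma$-algebras decrease with $n$. The following lemma is the time-reversal argument of [14, 16], run conditionally on the examples up to the cut; for its use with products see also [17]. It remains true if the strangeness measure changes from trial to trial.

**Lemma 1** *Let $n$ range over the trials with $t<n\le t+k$.*

*(i) The variable $p_{n,n-t}$ is $\mathcal G_{n-1}$-measurable and is uniform given $\mathcal G_n$. In particular, these variables are independent.*

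*(ii) Suppose that each $\zeta_n\ge0$ is $\mathcal G_{n-1}$-measurable and $\mathbb E(\zeta_n\mid\mathcal G_n)=1$. Then the product of the $\zeta_i$ over any set of trials $i\le n$ has conditional expectation 1 given $\mathcal G_n$.*

**Proof** Given $\mathcal G_n$, the multiset of $z_{t+1},\dots,z_n$ and the scores of its elements at trial $n$ are known, and $z_n$ is a uniformly chosen element of it. This gives uniformity. Measurability is immediate from the definition. Independence and (ii) follow by conditioning on the $\mathcal G_i$ in increasing order of $i$. ∎

### Proof of Theorem 1

We may assume $\int\phi=0$. Let $S:=W_n\cap W_{n+j}$; this set has $k-j$ elements and contains $n$. The variable $u:=\mathbb E(\phi(p_{n+j})\mid z_i,\ i\le n)$ is a symmetric function of $(z_i)_{i\in S}$ with mean 0. The covariance in (3) equals $\mathbb E(\phi[n,n]\,u)$. By symmetry it equals $\mathbb E(\phi[n,i]\,u)$ for every $i\in S$.

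Both windows consist of $S$ and $j$ further independent examples. Hence, for $i\in W_n\setminus S$, the conditional expectation of $\phi[n,i]$ given $(z_l)_{l\in S}$ is $u$, and so $\mathbb E(\phi[n,i]\,u)=\mathbb Eu^2$. Summing over $W_n$ and using (5), we get $(k-j)\operatorname{cov}+j\,\mathbb Eu^2=0$, which is (3).

If all scores are always equal, then $p_n=\theta_n$. Conversely, suppose that the p-values are always independent. Take $j=1$ and $\phi(p)=p-1/2$; by (3), $u=0$ almost surely. Fix $a_1,\dots,a_k\in\mathbf Z$, and let $g(z)$ be the mean of $\phi(p_n)$ when the window is $(a_1,\dots,a_{k-1},z)$. Taking $P$ to put positive weights $w_i$ on the $a_i$, we get $\sum_iw_ig(a_i)=0$. As the weights are arbitrary, $g(a_k)=0$. Order the $a_i$ so that $a_k$ has the highest score. If $s$ examples share this score, then $g(a_k)=s/(2k)-1/2$, so $s=k$. ∎

### Proof of Theorem 2

We split each bet into two. The first compares the new example with the last $m$ examples, and Lemma 1 handles about $k/2$ such bets at once. The second compares those $m$ examples with the whole window. It is so close to constant that it can be raised to the power $m$, which pays for the division of the trials into $k$ classes (as in [9]).

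**Lemma 2** *Let $v_1,\dots,v_k>0$ have mean 1, and put $H:=\frac1k\sum_iv_i\ln v_i$. Let $\bar v_S$ be their mean over a uniformly random $m$-element set $S$. Then $\mathbb E\,\bar v_S^{\,m}\le e^{(k-m)H}$.*

**Proof** We have $\bar v_S^{\,m}\le\exp\sum_{i\in S}(v_i-1)=\prod_{i\notin S}e^{1-v_i}$. By Maclaurin's inequality, the expectation of the last product is at most $\bigl(\frac1k\sum_ie^{1-v_i}\bigr)^{k-m}$. Next,
$$e^{1-v}\le v\ln v-2v+3,$$
because both sides have the same value and derivative at $v=1$ and their second derivatives satisfy $e^{1-v}\le1/v$. Therefore $\frac1k\sum_ie^{1-v_i}\le1+H\le e^H$. ∎

By approximation and scaling, we may assume that each $h_n$ is bounded, bounded away from 0, and satisfies $\int h_n^6=1$. Put
$$\ell:=\lceil k/2\rceil,\quad J:=\{k-\ell+1,\dots,k\},\quad\beta:=\frac1\ell\sum_{m\in J}\frac km,\quad s:=\frac k\ell+\beta.$$
For $0\le i<\ell$ we have $i/k\le(i+1/2)/(2\ell)$. By convexity, $\beta\le2\int_0^{1/2}dx/(1-x)<1.4$, and so $s<3.4$.

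Let $v_n(i):=h_n[n,i]^s$. Let $\bar v_n$ be the mean of these numbers over $W_n$, and $\bar v_{n,m}$ their mean over its last $m$ indices. Let $H_n\ge0$ be the quantity $H$ of Lemma 2 for the numbers $v_n(i)/\bar v_n$. With $\gamma:=6/s$ we have $\beta-1\le1-1/\gamma$. Jensen's inequality gives $\frac1k\sum_i(v_n(i)/\bar v_n)^\gamma\ge e^{(\gamma-1)H_n}$. Hence
$$\bar v_ne^{(\beta-1)H_n}\le\Bigl(\frac1k\sum_{i\in W_n}h_n[n,i]^6\Bigr)^{1/\gamma}\le1,\tag{7}$$
where the last step uses Jensen's inequality and (5).

For $m\in J$ define
$$X_{n,m}:=\frac{v_n(n)}{\bar v_{n,m}},\qquad Y_{n,m}:=\Bigl(\frac{\bar v_{n,m}}{\bar v_n}\Bigr)^me^{-(k-m)H_n}.$$
Then $v_n(n)=X_{n,m}Y_{n,m}^{1/m}\,\bar v_ne^{(k/m-1)H_n}$. Taking the geometric mean over $m\in J$ and using (7), we obtain
$$h_n[n,n]\le\prod_{m\in J}X_{n,m}^{1/(\ell s)}\,Y_{n,m}^{1/(m\ell s)}.\tag{8}$$

For a residue $a$ modulo $k$, let $X^{(a)}$ be the product of the $X_{n,m}$ with $1\le n\le N$, $m\in J$ and $n-m\equiv a$. Group its factors by the cut $t=n-m$. For this cut, $X_{n,n-t}$ is $\mathcal G_{n-1}$-measurable and has conditional mean 1 given $\mathcal G_n$. By Lemma 1(ii), the product over the group has conditional mean 1 given the examples up to $z_t$. The groups with cuts $t-k,t-2k,\dots$ depend only on those examples. Integrating out the groups from last to first gives $\mathbb EX^{(a)}=1$.

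Let $Y^{(m,a)}$ be the product of the $Y_{n,m}$ with $1\le n\le N$ and $n\equiv a$. Its factors depend on disjoint windows. Each has mean at most 1, by Lemma 2 applied conditionally on the multiset of its window. Thus $\mathbb EY^{(m,a)}\le1$.

By (5) and (8),
$$\mathbb E\prod_nh_n(p_n)\le\mathbb E\Bigl[\prod_a\bigl(X^{(a)}\bigr)^{1/(\ell s)}\prod_{m,a}\bigl(Y^{(m,a)}\bigr)^{1/(m\ell s)}\Bigr].$$
The exponents add up to $(k/\ell+\beta)/s=1$, so Hölder's inequality bounds the right-hand side by 1. ∎

### Proof of Theorem 3: upper bounds

All constants below depend only on $\epsilon$. We start with a standard overshoot computation.

**Lemma 3** *Suppose the p-values in (2) are independent and uniform. Let $\tau$ be the first $n\ge1$ with $M_n\ge x$, where $x>0$. Then $\mathbb P\{\tau<\infty\}\le\epsilon/x$. Moreover, there is $K_1\ge1$ such that $\mathbb P\{\tau\le T\}\ge\epsilon/(2x)$ whenever $x\ge1$ and $T\ge K_1(1+\ln x)$ is an integer.*

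**Proof** We may assume $x\ge\epsilon$. Given the past, on the event $\tau\ge n$ the crossing happens at trial $n$ exactly when $p_n\le\delta$, for a known $\delta\le1$. In that case $M_n/x=(p_n/\delta)^{\epsilon-1}$, which has conditional mean $1/\epsilon$. Therefore
$$(x/\epsilon)\,\mathbb P\{\tau\le T\}=\mathbb E(M_\tau;\tau\le T)=\mathbb E(M_T;\tau\le T).$$
This is at most 1 and at least $\mathbb E(M_T;M_T\ge x)$. The latter is the probability that $\sum_{n\le T}\ln f(p_n)\ge\ln x$ when the $p_n$ are independent with density $f$. Since $\int f\ln f>0$, the law of large numbers makes it at least $1/2$ for a suitable $K_1$. ∎

Return to the window transducer. Let $N\le k/2$ and take the cut $t=N-k$. The variables $p'_n:=p_{n,n-t}$, $1\le n\le N$, are independent and uniform by Lemma 1. By (6), for $n\le N$,
$$M_n\le\prod_{j=0}^{N-1}(1-j/k)^{-1}\prod_{i\le n}f(p_i')\le e^{N^2/k}\prod_{i\le n}f(p_i').$$
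For later trials we use Theorem 2:
$$\mathbb P\{M_n\ge C\}\le\mathbb EM_n^{1/12}\le\rho^n,\qquad\rho:=\Bigl(\frac{2\sqrt\epsilon}{1+\epsilon}\Bigr)^{1/6}<1.\tag{9}$$
Together with Lemma 3, these bounds give
$$R_k(C)\le\frac{\epsilon\,e^{N^2/k}}{C}+\frac{\rho^{N+1}}{1-\rho}.\tag{10}$$

For (a), take $N=\lfloor c_1\sqrt k\rfloor$, where $c_1>0$ satisfies $\epsilon e^{c_1^2}=(1+\epsilon)/2$. If $k$ is large and $L\le\frac12c_1\ln(1/\rho)\sqrt k$, the last term of (10) is at most $(1-\epsilon)/(2C)$.

For (b), take $N=\lfloor L/\ln(1/\rho)\rfloor$, so that $\rho^{N+1}\le1/C$. If $N\le k/2$ and $L\le k$, then (10) gives the upper bound. Otherwise $L=O(\Delta)$, and the bound follows from $R_k(C)\le1$.

For (c), take the same $N$. Use (9) for $n>N$. For $n\le N$ use $\mathbb P\{M_n\ge C\}\le C^{-1/6}\,\mathbb EM_n^{1/6}\le C^{-1/6}$, which again follows from Theorem 2. ∎

### Proof of Theorem 3: lower bound

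We use scores based on parities, in the spirit of the modular sums in [4]. An example about to leave the window will tend to have the same score as the later arrivals that resemble it. Reversing the sign of the scores part of the way through turns the resulting negative correlations into positive ones. At first we let the sign depend on the trial number. At the end we make the strangeness measure read it from the window.

Let $r$ be a positive integer and $q:=32r$. Let the examples $z_i=(x_i,y_i)$ be uniform in $\mathbf Z_0:=\{1,\dots,q\}\times\{-1,1\}$. Given signs $\sigma_n\in\{-1,0,1\}$, put
$$\chi_n(x):=\prod_{i\in W_n:\,x_i=x}y_i,\qquad\alpha_i^n:=\sigma_n\,\chi_n(x_i)\,y_i.\tag{11}$$
A *block* consists of $N_1$ trials with $\sigma_n=1$ followed by $N_2$ trials with $\sigma_n=-1$, where $r\le N_1,N_2\le2r$.

**Lemma 4** *There are $a>0$ and $r_0\ge8$ such that, if $r\ge r_0$, $k\ge r_0r$, and trials $1,\dots,N$ form a block, then $\mathbb EM_N\ge\frac12e^{ar^2/k}$.*

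**Proof** The notation $o(\cdot)$ refers to $r\to\infty$ and $k/r\to\infty$, uniformly in everything else. Norms are Euclidean.

*Change of measure.* Take the cut $t=N-k$. It splits $W_n$ into a recent part $V_n:=\{t+1,\dots,n\}$, with at least $k/2$ elements, and an old part $O_n$, with $N-n$ elements. Put $p'_n:=p_{n,n-t}$ and $M':=\prod_{n=1}^Nf(p'_n)$. Let $\mathbb Q$ have density $M'$ with respect to $\mathbb P$.

Let $\mathcal H_n\subseteq\mathcal G_n$ be generated by $(z_i)_{i\in O_n}$, the multiset of $(z_i)_{i\in V_n}$, and $(z_i,\theta_i)_{n<i\le N}$. The $p'_i$ with $i>n$ are $\mathcal H_n$-measurable. By Lemma 1, the density of $\mathbb Q$ on $\mathcal G_{n-1}$ is $\prod_{i\ge n}f(p'_i)$, and $\mathbb Q=\mathbb P$ on $\mathcal G_N$. So, given $\mathcal H_n$, passing to $\mathbb Q$ reweights $(z_n,\theta_n)$ by $f(p'_n)$. For $n\ge2$, the example $z_{n-k}$ remains uniform and independent of $\mathcal H_n$, $z_n$ and $\theta_n$.

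Let $v\in\mathbb R^{\mathbf Z_0}$ count the examples in $W_N$, and let $u$ be the uniform probability vector. The event $G:=\{\|v-ku\|^2\le2k\}$ belongs to every $\mathcal H_n$. It has probability at least $1/2$, since $\mathbb E\|v-ku\|^2\le k$. Write $\tilde{\mathbb E}$ for expectation under $\mathbb Q$ given $G$. By Jensen's inequality it suffices to prove
$$\tilde{\mathbb E}\ln(M_N/M')\ge ar^2/k.\tag{12}$$

*Balance.* Let $d$ count $z_{n+1},\dots,z_N$. Since $0\le d\le v$ and $N\le q/8$, on $G$ we have $\|d\|^2\le\langle d,v\rangle\le k+\sqrt{2k}\,\|d\|$. Hence $\|d\|\le2\sqrt k$. Projecting $v-d-ku$ onto the vectors with zero sum, we see that the empirical distribution $\mu_n$ of the recent part satisfies $\|\mu_n-u\|\le8/\sqrt k$.

Call $(x,y)$ *high* at trial $n$ if $\sigma_n\chi_n(x)y=1$, and *low* otherwise. Exactly $q$ points are high, so their $\mu_n$-mass is $\pi_n=1/2+O(\sqrt{q/k})$. Under $\mathbb Q$, given $\mathcal H_n$, the law of $z_n$ is $\mu_n$ multiplied by $\pi_n^{\epsilon-1}$ at high points and by $(1-\pi_n^\epsilon)/(1-\pi_n)$ at low points. Put $b:=2^{1-\epsilon}-1>0$. This law is within distance $O(k^{-1/2})$ of the vector equal to $(1+b)/(2q)$ at high points and $(1-b)/(2q)$ at low points.

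*The scores of the old part.* Put $\lambda:=1-1/q$. Define $\chi_n'$ like $\chi_n$, but omitting $z_n$. It differs from $\chi_n$ at $x$ exactly when $z_n=(x,-1)$. Therefore
$$\tilde{\mathbb E}(\chi'_n\mid\mathcal H_n)=\lambda\chi_n+\frac{b\sigma_n}{q}\mathbf 1+e_n,\qquad\|e_n\|=O(k^{-1/2}).\tag{13}$$
If $z_{n-k}=(x,y)$, then $\chi_{n-1}$ is obtained from $\chi_n'$ by multiplying coordinate $x$ by $y$. Its mean over $z_{n-k}$ is $\lambda\chi_n'$.

Put $Y_n(x):=\sum_{i\in O_n:\,x_i=x}y_i$ and $S_n:=\langle\chi_n,Y_n\rangle$, so that $\sigma_nS_n$ is the total score of the old part. With $z_{n-k}=(x,y)$ we have
$$S_{n-1}=\langle\chi_{n-1},Y_n\rangle+\chi'_n(x).$$
As $\mathbb Q=\mathbb P$ on $\mathcal G_N$, we also have $\tilde{\mathbb E}\langle\mathbf 1,Y_n\rangle=0$ and $\tilde{\mathbb E}\|Y_n\|^2\le N$. Let $g_n:=\tilde{\mathbb E}\langle\chi_n',\mathbf 1\rangle/q$ and $s_n:=\tilde{\mathbb E}S_n$. By (13) and the Cauchy–Schwarz inequality,
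$$g_n=\lambda^2g_{n+1}+b\sigma_n/q+o(1/r),\qquad s_n=\lambda^2s_{n+1}+g_{n+1}+o(1)\qquad(1\le n<N).$$
Here $s_N=0$. Also $g_N=o(1)$, by (13) and the bound $\mathbb E(\langle\chi_N,\mathbf 1\rangle/q)^2\le1/q+(1-2/q)^k$. Solving the recursions gives
$$s_n=\frac bq\sum_{i=n+1}^N(i-n)\,\lambda^{2(i-n-1)}\sigma_i+o(r).$$

The powers of $\lambda$ in this sum lie in $[3/4,1]$, because $N\le q/8$. The sum of $i-n$ over the pairs $n<i$ with opposite signs is $\Gamma:=N_1N_2N/2\ge r^3$. Over the pairs with equal signs it is at most $(N_1^3+N_2^3)/6\le\Gamma/2$. Hence
$$-\sum_{n=1}^N\sigma_ns_n\ge\frac{b\Gamma}{4q}-o(r^2)\ge\frac{br^2}{128}-o(r^2).\tag{14}$$

*The gain.* Let $\Lambda_\pi$ be linear on $[0,\pi]$ and on $[\pi,1]$, equal to 1 at $\pi$ and to 0 at 0 and 1. Let $D_n$ be the number of high examples in the old part minus $(N-n)\pi_n$. Considering separately the cases where $z_n$ is high and low, we find
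$$p_n=p_n'+\frac{D_n}{k}\Lambda_{\pi_n}(p_n').$$
Moreover, $D_n$ is $\mathcal H_n$-measurable, $|D_n|\le N$, and $D_n=\sigma_nS_n/2+o(r)$ on $G$. The function $w(\pi):=\int_0^1f(p)\Lambda_\pi(p)\,dp/p$ is positive and continuous on $(0,1)$. Under $\mathbb Q$, given $\mathcal H_n$, the variable $p'_n$ has density $f$. Using $\ln(p'/p)\ge1-p/p'$, we get
$$\tilde{\mathbb E}\ln\frac{M_N}{M'}\ge-\frac{1-\epsilon}{k}\sum_n\tilde{\mathbb E}\bigl(D_nw(\pi_n)\bigr)=-\frac{(1-\epsilon)\,w(1/2)}{2k}\sum_n\sigma_ns_n+o(r^2/k).$$
With (14), this proves (12). ∎

We now turn expectation into probability. A constant strangeness measure gives $R_k(C)\ge\epsilon/(2C)$, by Lemma 3. So we may assume that $\Delta$, and hence $L$, exceeds any given constant. Fix $\delta>0$ with $\delta\le1/r_0$ and $6\delta\ln(4/\epsilon)\le\epsilon$. Put
$$r:=\lfloor\delta\min\{L,k\}\rfloor,\qquad B:=1+\lfloor\delta L/k\rfloor,$$
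$$T_0:=2k(B-1)+4r,\qquad T:=T_0+\lceil K_1(1+L)\rceil.$$
Then $T_0\le6\delta L$ and $L\le T=O(L)$. Call $\sigma_1,\dots,\sigma_T$ a *schedule* if it consists of $B$ blocks, starting at trials $1,2k+1,4k+1,\dots$, and is zero elsewhere.

Fix a schedule. Different blocks involve disjoint sets of examples, and $p_n=\theta_n$ outside the blocks. For large $\Delta$ and $k$, both $r$ and $r^2/k$ are large, and $Br^2/k\ge\delta^3\Delta/4$. So Lemma 4 gives
$$\mathbb EM_{T_0}\ge\bigl(\tfrac12e^{ar^2/k}\bigr)^B\ge e^{a'\Delta},\qquad a':=a\delta^3/8.$$
By (6) and Lemma 1, $M_{T_0}$ is at most $2^{T_0}$ times a product of $T_0$ values of $f$ at independent uniform points. Since $\int f^{1+\epsilon}\le1/\epsilon$,
$$\mathbb E(M_{T_0};M_{T_0}>C)\le C^{-\epsilon}\,\mathbb EM_{T_0}^{1+\epsilon}\le C^{-\epsilon}(4/\epsilon)^{T_0}\le1.$$
Therefore $\mathbb E(M_{T_0};1\le M_{T_0}\le C)\ge e^{a'\Delta}-2$. Applying Lemma 3 to the trials after $T_0$, with $x=C/M_{T_0}$, we obtain
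$$\mathbb P\{\exists n\le T:M_n\ge C\}\ge\frac{\epsilon\,(e^{a'\Delta}-2)}{2C}.\tag{15}$$

It remains to produce the signs from the data. Add to each example an independent third component $\xi_i$, equal to 1 and to $-1$ with probability $1/(2r)$ each and to 0 otherwise. Let $\sigma_n\in\{-1,0,1\}$ be the sum of the $\xi_i$ over $W_n$ modulo 3. Now (11) is a single strangeness measure on a finite space. Conditionally on the $\xi_i$, inequality (15) holds whenever $\sigma_1,\dots,\sigma_T$ is a schedule. We bound the probability of this event from below, using $\sigma_n-\sigma_{n-1}\equiv\xi_n-\xi_{n-k}$.

Suppose first that $T\le k/2$. Then $L\le k$, $B=1$ and $T=O(r)$. We get a schedule when the following three independent events occur:

- $\xi_i=0$ for all $i\le T-k$;
- the $\xi_i$ with $T-k<i\le1$ add up to 1 modulo 3;
- among $\xi_2,\dots,\xi_T$ the only non-zero terms are $\xi_{N_1+1}=\xi_{N_1+N_2+1}=1$, for some $N_1,N_2\in[r,2r]$.

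Their probabilities are at least $(1-1/r)^T$, $\frac13\bigl(1-(1-\frac3{2r})^{k/2}\bigr)$ and $\frac14(1-1/r)^T$, respectively. All three are bounded below by a positive constant.

Suppose now that $T>k/2$. Then $k=O(L)$, and so $k=O(r)$ and $L=O(\Delta)$. Take the schedule with $N_1=N_2=r$ in every block, and set $\sigma_0:=0$. It is produced by $\xi_i=0$ for $i\le0$ and $\xi_n\equiv\xi_{n-k}+\sigma_n-\sigma_{n-1}$ for $1\le n\le T$. These $\xi_n$ vanish unless $n$ is congruent to $1$, $r+1$ or $2r+1$ modulo $k$. The probability of this pattern is at least
$$(1-1/r)^{T+k}(2r)^{-3(T/k+1)}=\exp\bigl(-O(L\ln k/k)\bigr),$$
which exceeds $e^{-a'\Delta/2}$ for large $k$.

In both cases, multiplying by (15) gives the lower bound in (b). ∎

### Proof of Proposition 1

We tilt the distribution by a wave that makes slightly less than one turn of the circle per window. The average of the window then points away from the new examples, and the gambler gains more than the tilt costs.

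Write points of the circle as $e^{i\pi x}$, with $x\in[-1,1]$ taken modulo 2. Densities are with respect to the uniform distribution. For small $\eta>0$ put
$$\psi(x):=f(|x|)(1+b\sin\pi x),\qquad b:=-(I_1/I_2)\tan\pi\eta,$$
where $I_1:=\int_0^1f(x)\cos\pi x\,dx>0$ and $I_2:=\int_0^1f(x)\sin^2\pi x\,dx$. The mean of $e^{i\pi x}$ under $\psi$ is $I_1+ibI_2$, a positive multiple of $e^{-i\pi\eta}$. Under an alternative distribution $\mathbb Q$, let
$$z_n=\exp\bigl(i\pi(x_n+2(1-\eta)n/k)\bigr),$$
where the $x_n$ are independent with density $\psi$. Note that $|x_n|$ has density $f$ on $[0,1]$.

Rotate the window so that $z_n$ becomes $e^{i\pi x_n}$; the scores do not change. As $k\to\infty$, the empirical distribution of the window converges in probability, uniformly over arcs, to the distribution with density
$$\frac{1}{1-\eta}\int_0^{1-\eta}\psi(x+2t)\,dt=\frac{1}{1-\eta}\Bigl(1-\int_0^\eta\psi(x-2t)\,dt\Bigr).$$
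By the choice of $b$, the mean of $e^{i\pi x}$ under this density is a negative real number. The distance to that point is strictly decreasing in $|x|$. Hence $p_n-F(|x_n|)\to0$ in probability, where $F(s)$ is the limiting mass of $[-s,s]$.

We have $F(s)\le s/(1-\eta)$, and $F(s)=s-\eta(s^\epsilon-s)+o(\eta)$ for each $s\in(0,1)$ as $\eta\to0$. By Fatou's lemma there is $c'>0$ such that, for small $\eta$,
$$g:=\int_0^1f(s)\ln f(F(s))\,ds\ge\int f\ln f+c'\eta.$$
On the other hand,
$$h:=\mathbb E^{\mathbb Q}\ln\psi(x_n)\le\int f\ln f+b^2I_2=\int f\ln f+O(\eta^2).$$
Fix $\eta$ with $h<g$, and choose $h<h'<g'<g$. Since $\ln f\ge\ln\epsilon$, Fatou's lemma gives $\mathbb E^{\mathbb Q}\ln f(p_n)>g'$ for all large $k$.

Fix such a $k$. Under $\mathbb Q$ the sequence $(p_n,x_n)$ is stationary and finitely dependent, so it obeys the law of large numbers. Thus, with $\mathbb Q$-probability tending to 1, we have $M_n\ge e^{g'n}$ while the likelihood ratio $\prod_{i\le n}\psi(x_i)$ is at most $e^{h'n}$. It follows that $\mathbb P\{M_n\ge e^{g'n}\}\ge\frac12e^{-h'n}$ for large $n$. Taking $n=\lceil(\ln C)/g'\rceil$ proves the claim for any $\gamma\in(h'/g',1)$. ∎

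### Proof of Proposition 2

We may assume a power distribution. We show by induction that, before trial $n$, the stored list has distribution $P^{k-1}$ and is independent of $p_1,\dots,p_{n-1}$. This is clear for $n=1$. After $z_n$ is appended, the list has distribution $P^k$ and is still independent of the earlier p-values. Given its multiset, $p_n$ is uniform. So the multiset, $p_n$ and $(p_1,\dots,p_{n-1})$ are mutually independent. The shuffled list is a uniformly random ordering of the multiset. It therefore has distribution $P^k$ and is independent of $p_1,\dots,p_n$. Deleting its last entry completes the induction. ∎
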